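# An $O(\sqrt m\,(\ln n)^{2/3}L)$-iteration potential reduction algorithm for linear programming, with a semidefinite variant

Claude

*Autonomous unpublished manuscript*

We study a potential function in which an ellipsoid is a variable:

$$\phi=\rho\ln(z-b^{\mathrm T}y)-\ln\det Q+\frac1q\sum_{j=1}^n\exp\left(q\Big(\frac{a_j^{\mathrm T}Qa_j}{s_j^2}-1\Big)\right)+G(z).$$

Here $s_j=a_j^{\mathrm T}(1,y)$ are the dual slacks, $z$ is the primal objective value, $q=O(\ln n)$, and $G$ is never evaluated. From any interior point, one explicit step lowers $\phi$ by $\Omega(1/\ln n)$.

Consider a linear or semidefinite program of order $n$ with $m$ independent equations and a given strictly feasible primal–dual pair. After $O(\ln^3n)$ start-up iterations, our deterministic algorithm reaches a prescribed duality gap in $O(\sqrt m\,L\ln n)$ iterations without a neighborhood condition. The logarithmic quantity $L$ measures the accuracy and the imbalance of the starting pair. For linear programs, a variant with line searches needs $O(\sqrt m\,(\ln n)^{2/3}L)$ iterations. In exact real arithmetic with exponentials, an iteration has the cost of an ordinary dense interior point iteration.

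*Key words:* Linear programming, semidefinite programming, potential functions, inscribed ellipsoids, line search.

## 1. Introduction

Karmarkar [9] solved linear programs with $n$ nonnegative variables in $O(nL)$ iterations by reducing a potential function. Renegar [14] obtained $O(\sqrt nL)$ iterations by following the central path. Ye [20] then showed that the path is not needed for this bound. He used the primal–dual potential of Tanabe [16] and Todd and Ye [17], together with an alternative: either one side can reduce the potential, or its failure supplies a better solution for the other side.

Later work replaced $n$ by the number $m$ of equations, which can be far smaller. Vaidya and Atkinson [18] and Anstreicher [1, 2] reached $O((mn)^{1/4}L)$ iterations with volumetric barriers. The universal barrier of Nesterov and Nemirovskii [13] gives $O(\sqrt mL)$ iterations, but evaluating it requires the computation of volumes.

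Lee and Sidford [10] came within logarithmic factors of this bound using only linear algebra. Their randomized method follows a weighted central path and solves $O(\sqrt m\,L\ln^{13}n)$ linear systems. They also constructed a barrier with parameter $O(m\ln^5n)$. It gives $O(\sqrt m\,L\ln^{5/2}n)$ Newton steps, each of which needs an inner computation of Lewis weights taking $O(\ln^2n)$ matrix operations. Recently, Song and Zhang [15] carried this barrier over to semidefinite programming.

Ye's question therefore returns in a sharper form. Can a $\sqrt m$ bound be obtained by potential reduction alone, with no path to follow and no weights to maintain? How close to the universal barrier can such an algorithm come?

We answer the first question affirmatively for both linear and semidefinite programs. Given a strictly feasible pair, the algorithm takes $O(\sqrt m\,L\ln n+\ln^3n)$ iterations (Theorem 2). For linear programs, line searches reduce the first term to $O(\sqrt m\,(\ln n)^{2/3}L)$ (Theorem 3); this variant does keep its iterates near a central curve. Both leading terms are below the Newton step count of [10], even if the Lewis weights there were supplied free of charge.

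We do not reach $O(\sqrt mL)$ itself. Our bounds also count iterations of dense linear algebra. They do not improve the total running times obtained by sketching and inverse maintenance, as in [4].

Minimizing a penalty minus $\ln\det Q$ is a known description of Lewis weights (Cohen and Peng [6]), and its matrix form underlies [15]. We use an exponential penalty and leave $Q$ in the potential as a third player. The key estimate is Lemma 4. Its upper bound holds only for steps of length $O(1/\ln n)$, but its lower bound holds on a ball of constant radius, even when $Q$ is only roughly optimal.

## 2. Potential function and inscribed ellipsoids

We treat the pair

$$\text{P:}\quad \text{minimize } C\bullet X\quad\text{subject to } A_i\bullet X=b_i\ (i=1,\dots,m),\quad X\succeq0,$$

$$\text{D:}\quad \text{maximize } b^{\mathrm T}y\quad\text{subject to } S=C-\textstyle\sum_i y_iA_i\succeq0.$$

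The matrices are symmetric of order $n$, and $U\bullet V=\operatorname{tr}(UV^{\mathrm T})$. A linear program is the case in which they are all diagonal. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. We assume:

(A1) Strictly feasible solutions $X^0$ and $(y^0,S^0)$ are given.

(A2) The matrices $A_i$ are linearly independent.

For a target gap $0<\varepsilon\le X^0\bullet S^0$, put

$$\chi=\frac{X^0\bullet S^0}{\lambda_{\min}(X^0S^0)}\ge n,\qquad L=\ln\frac{2\chi\,X^0\bullet S^0}{\varepsilon}.$$

Arithmetic is exact, and square roots and exponentials have unit cost. In the semidefinite case, a spectral decomposition of order $n$ is charged $O(n^3)$ operations.

Append a diagonal entry $1$ to $C$, an entry $0$ to each $A_i$, and an entry $X^0\bullet S^0$ to $X^0$. This leaves D unchanged and doubles $\chi$ and the initial gap. Deleting the entry from a primal solution only improves that solution. From now on $n\ge2$ and $\chi$ refer to the enlarged problem.

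Let $d=m+1$. For $u=(\tau,y)\in\mathbb R^d$, define

$$S(u)=\tau C-\textstyle\sum_i y_iA_i,\qquad K=\{u:S(u)\succ0\}.$$

The map $S(\cdot)$ is injective, so $d\le n^2$. Also $\tau>0$ on $K$. Fix $q$ with $4\ln(4n)\le q=O(\ln n)$, an absolute constant $0<\kappa\le10^{-4}$, and $\alpha=\kappa/10$.

Let $u\in K$, and let $Q=BB^{\mathrm T}$ with $B$ nonsingular of order $d$. For $v\in\mathbb R^d$ write

$$\hat v=S(u)^{-1/2}S(v)S(u)^{-1/2}.$$

Let $V_1,\dots,V_d$ be the matrices obtained in this way from the columns of $B$, and set

$$R=\sum_kV_k^2,\qquad W=\exp(q(R-I)),\qquad M_{kl}=\operatorname{tr}(WV_kV_l),$$

$$\hat X=\frac12\Big(WR+\sum_kV_kWV_k\Big),\qquad \gamma=\|M-I\|_F.$$

The matrices $M$ and $\hat X$ are positive semidefinite, and both have trace $\operatorname{tr}(WR)$. A different choice of $B$ changes $M$ by an orthogonal similarity and leaves $R$ and $\hat X$ fixed. Define

$$f(u,Q)=-\ln\det Q+\frac1q\operatorname{tr}W,\qquad F(u)=\min_{Q\succ0}f(u,Q).$$

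The minimum exists because $\operatorname{tr}R$ is the inner product of $Q$ with a positive definite matrix. The derivative of $f$ in the direction $BZB^{\mathrm T}$ is $(M-I)\bullet Z$, so $M=I$ at a minimizer. Moreover,

$$f(\lambda u,\lambda^2Q)=f(u,Q)-2d\ln\lambda. \tag{1}$$

A primal solution with value $z$ enters through the linear functional $g(u)=X\bullet S(u)=\tau z-b^{\mathrm T}y$. This is the duality gap when $\tau=1$. Call a linear functional $g$ *admissible* if it is positive on $K$ and

$$G(g)=-\inf_{u\in K}\{2d\ln g(u)+F(u)\}$$

is finite. For $\theta=\pm\kappa\sqrt d$ and $\rho=2d+\theta$, the potential function is

$$\phi(u,Q,g)=\rho\ln g(u)+f(u,Q)+G(g)=\theta\ln g(u)+\psi(u,Q,g), \tag{2}$$

where $\psi=2d\ln g(u)+f+G\ge0$. The function $\psi$ is unchanged by positive scaling of $g$ and by the scaling in (1). We use $\theta>0$ to optimize and $\theta<0$ to start.

Three matrix inequalities will be used repeatedly. For $h\in\mathbb R^d$, square matrices $U_k$, and symmetric $Z$,

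$$\Big(\sum h_kV_k\Big)^2\preceq\|h\|^2R,\qquad \Big\|\sum Z_{kl}V_kV_l\Big\|\le\|Z\|\,\|R\|, \tag{3}$$

$$\Big(\sum U_kV_k\Big)\Big(\sum U_kV_k\Big)^{\mathrm T}\preceq\|R\|\sum U_kU_k^{\mathrm T}. \tag{4}$$

Each follows by writing the sum as a product of block matrices. The first shows that the ellipsoid $\{u+Bh:\|h\|^2<1/\|R\|\}$ lies in $K$.

**Lemma 1.** *Let $E$ be symmetric and $\Psi(R)=q^{-1}\operatorname{tr}\exp(q(R-I))$. Then*

$$\Psi(R+E)\ge\Psi(R)+W\bullet E.$$

*If $q\|E\|\le1$, then also*

$$\Psi(R+E)\le\Psi(R)+W\bullet E+q\,W\bullet E^2.$$

**Proof.** The first inequality is the convexity of the trace exponential. For the second, use the Golden–Thompson inequality $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for symmetric $U,V$ [3], followed by $e^{qE}\preceq I+qE+q^2E^2$. □

## 3. The ellipsoid and dual steps

The derivative of $f(u,\lambda Q)$ at $\lambda=1$ is $\operatorname{tr}(WR)-d$, which is positive whenever $\|R\|\ge2$. Thus, if $\|R\|>2$, shrinking $Q$ until $\|R\|=2$ reduces $f$.

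**Lemma 2.** *Suppose $\|R\|\le2$, and let $\mu_i$ be the eigenvalues of $M$. Set*

$$Q^+=B\Big(I+\frac1{5q}(M-I)(M+I)^{-1}\Big)^{-1}B^{\mathrm T}. \tag{5}$$

*Then*

$$f(u,Q)-f(u,Q^+)\ge\frac1{12q}\sum_i\frac{(\mu_i-1)^2}{\mu_i+1}\ge\frac{\gamma^2}{12q(2+\gamma)}.$$

**Proof.** Write $Q^+=B(I+Z)B^{\mathrm T}$. The matrix $Z$ commutes with $M$. Its eigenvalue $z_i$ has the sign of $1-\mu_i$, and

$$\frac1{6q}\,\frac{|\mu_i-1|}{\mu_i+1}\le|z_i|\le\frac1{4q}\,\frac{|\mu_i-1|}{\mu_i+1}.$$

The change in $R$ is $E=\sum Z_{kl}V_kV_l$, and $W\bullet E=M\bullet Z$. By (3) and (4), $q\|E\|\le1$ and $W\bullet E^2\le2\operatorname{tr}(ZMZ)$.

Lemma 1 and $-\ln(1+z_i)\le-z_i+z_i^2$ now bound the change in $f$ by

$$\sum_i\big[(\mu_i-1)z_i+(2q\mu_i+1)z_i^2\big]\le-\frac12\sum_i|\mu_i-1|\,|z_i|.\qquad□$$

Call $(u,Q)$ *balanced* if $\gamma\le1/100$. In that case $\operatorname{tr}(WR)\le1.01d\le e^{q/2}$, and hence $\|R\|\le3/2$. Define

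$$\xi(v)=2\hat X\bullet\hat v,\qquad H(v,v')=\operatorname{tr}(\hat X\hat v\hat v'),\qquad \|v\|_X^2=H(v,v).$$

The form $H$ is the usual normal matrix of Helmberg et al. [7], formed with $\hat X$ as the scaled primal matrix. We write $\|\cdot\|_*$ for the norm dual to $\|\cdot\|_X$.

**Lemma 3.** *At a balanced pair, every $v=Bh$ satisfies $\|h\|^2\le8\|v\|_X^2$ and $\|\hat v\|\le4\|v\|_X$. Also $\|u\|_X^2=\operatorname{tr}M\le1.01d$.*

**Proof.** Considering separately the eigenvalues of $R$ below and above $1/2$ gives $WR\succeq\frac12(W-e^{-q/2}I)$. By (3), $\hat v^2\preceq2\|h\|^2I$. Therefore

$$\|v\|_X^2\ge\tfrac14\big(h^{\mathrm T}Mh-2ne^{-q/2}\|h\|^2\big)\ge\tfrac18\|h\|^2.$$

The bound on $\|\hat v\|$ follows, and the last claim holds because $\hat u=I$. □

For a matrix $N$ of order $d$ with positive eigenvalues, let $\omega(N)=\operatorname{tr}N-d-\ln\det N\ge0$.

**Lemma 4.** *Let $(u,Q)$ be balanced and $\sigma=\|v\|_X\le1/100$. Then $u+v\in K$, and the following hold.*

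(i) *If $\sigma\le1/(20q)$, then*

$$f(u+v,Q)\le f(u,Q)-\xi(v)+12q\sigma^2.$$

(ii) *There is a symmetric $M'$ with $\|M'-I\|_F\le\gamma+3\sigma$ such that, for every $N\succ0$,*

$$f(u+v,BNB^{\mathrm T})\ge f(u,Q)-\xi(v)+\tfrac14\sigma^2-6\gamma^2+\omega(M'N).$$

**Proof.** By Lemma 3, $\|\hat v\|\le4\sigma\le0.04$, so $u+v\in K$. Let $Y=(I+\hat v)^{-1/2}-I$. Taylor's formula applied to the eigenvalues gives

$$Y^2\preceq(0.52)^2\hat v^2,\qquad 1.35\,\hat v^2\preceq4Y+2\hat v\preceq1.7\,\hat v^2. \tag{6}$$

Thus $\|Y\|\le2.08\sigma\le0.021$, and $\eta=(\hat X\bullet Y^2)^{1/2}\le0.52\sigma$. Up to a common orthogonal similarity, the matrices $V_k$ at $u+v$ are

$$V_k'=(I+Y)V_k(I+Y)=V_k+D_k,\qquad D_k=YV_k+V_kY+YV_kY.$$

On $d$-tuples of matrices use the inner product $\langle U,U'\rangle=\sum_k\operatorname{tr}(WU_kU_k'^{\mathrm T})$, with norm $|\cdot|$. The eigenvalues $w_i$ of $W$ increase with the eigenvalues $r_i$ of $R$. In their common eigenbasis,

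$$\operatorname{tr}(WRY^2)-|YV|^2=\tfrac12\sum_{i,j}(w_i-w_j)(r_i-r_j)Y_{ij}^2\ge0.$$

Hence

$$|YV|^2+|VY|^2\le\operatorname{tr}(WRY^2)+|VY|^2=2\eta^2. \tag{7}$$

Put $\zeta=\langle VY,YV\rangle$. By (7), $|\zeta|\le\eta^2$, $|YV+VY|^2\le2\eta^2+2\zeta$, and $|YVY|\le\|Y\|\,|YV|\le0.03\eta$. Consequently

$$|D|\le2.03\eta,\qquad |D|^2\le2\zeta+2.13\eta^2,\qquad \langle V,D\rangle=2\hat X\bullet Y+\zeta, \tag{8}$$

where the equality comes from expanding $D$.

(i) Let $R'=\sum V_k'^2$ and $E=R'-R$. From (6) and (8),

$$W\bullet E=2\langle V,D\rangle+|D|^2\le-\xi(v)+4\sigma^2.$$

We have $\|R'\|^{1/2}\le1.48$ and

$$E=\sum D_kV_k'+\sum V_kD_k=\sum D_kV_k'+RY+\sum(V_kY)V_k(I+Y).$$

The second expression, with (4) and (7), gives

$$\|W^{1/2}E\|_F\le1.48|D|+1.021\sqrt2\,\big(\operatorname{tr}(WRY^2)^{1/2}+|VY|\big)\le6\eta.$$

Thus $W\bullet E^2\le10\sigma^2$. The first expression, with $\|\sum D_k^2\|^{1/2}\le2.021\sqrt2\,\|Y\|$, gives $\|E\|\le18\sigma$. Lemma 1 proves (i).

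(ii) Let $M'_{kl}=\operatorname{tr}(WV_k'V_l')$. Then $M'-M=J+J^{\mathrm T}+J'$, where

$$J_{kl}=\operatorname{tr}(WV_kD_l),\qquad J'_{kl}=\operatorname{tr}(WD_kD_l).$$

Since $M$ is the Gram matrix of the $V_k$, we have $\|J\|_F\le\|M\|^{1/2}|D|$. Also $\|J'\|_F\le\operatorname{tr}J'=|D|^2$. Therefore

$$\|M'-I\|_F\le\gamma+2.03|D|\le\min(\gamma+3\sigma,\ 0.032).$$

Apply $\ln(1+x)\ge x-0.52x^2$, valid for $|x|\le0.032$, to the eigenvalues of $M'-I$. This yields

$$\ln\det M'\ge\operatorname{tr}(M'-I)-6\gamma^2-2.4|D|^2.$$

At $(u+v,BNB^{\mathrm T})$, the matrix $R$ is orthogonally similar to $\sum N_{kl}V_k'V_l'$. The first part of Lemma 1 gives

$$\begin{aligned}
f(u+v,BNB^{\mathrm T})-f(u,Q)&\ge-\ln\det N+M'\bullet N-\operatorname{tr}M\\
&=\omega(M'N)+\ln\det M'+d-\operatorname{tr}M\\
&\ge\omega(M'N)+4\hat X\bullet Y+2\zeta-1.4|D|^2-6\gamma^2.
\end{aligned}$$

The last line uses $\operatorname{tr}(M'-M)=2\langle V,D\rangle+|D|^2$. By (8), $2\zeta-1.4|D|^2\ge-4\eta^2\ge-1.09\sigma^2$. By (6), $4\hat X\bullet Y\ge-\xi(v)+1.35\sigma^2$. This proves (ii). □

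## 4. The primal step

We now examine the case in which neither $Q$ nor $u$ can make progress. Say that a linear functional $\ell$ is *$\beta$-matched* at $(u,Q)$ if $\gamma\le\beta$ and $\|\ell-\xi\|_*\le\beta$.

**Lemma 5.** *Let $\ell$ be $\beta$-matched at $(u,Q)$, with $\beta\le10^{-3}$.*

(i) *$\ell(u')+F(u')\ge\ell(u)+f(u,Q)-7\beta^2$ for all $u'\in K$.*

(ii) *$\ell$ is admissible, $\psi(u,Q,\ell)\le7\beta^2$, and $|\ell(u)-2d|\le4\beta\sqrt d$.*

(iii) *If $\ell(v)+f(u+v,BNB^{\mathrm T})\le f(u,Q)+\eta$ with $0\le\eta\le10^{-6}$, then*

$$\|v\|_X+\|N-I\|_F=O(\beta+\sqrt\eta).$$

**Proof.** We first show that $F$ is convex. Apply Lemma 4(ii) at any $u'\in K$ with its optimal $Q$, for which $\gamma=0$. It gives $F(u'+v)+F(u'-v)>2F(u')$ for all small $v\ne0$. So the difference between $F$ and an affine function has no interior maximum on a segment. As an infimum of continuous functions, $F$ is upper semicontinuous. The difference therefore attains its maximum at an endpoint, which proves convexity.

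For $\sigma=\|v\|_X\le1/100$, Lemma 4(ii) gives

$$\ell(v)+f(u+v,BNB^{\mathrm T})-f(u,Q)\ge\tfrac14\sigma^2-\beta\sigma-6\beta^2+\omega(M'N). \tag{9}$$

The right side is always at least $-7\beta^2$, and it is at least $9\cdot10^{-6}$ when $\sigma=1/100$. Since $\ell+F$ is convex and $F(u)\le f(u,Q)$, the left side is at least $9\cdot10^{-6}$ for every larger $\sigma$ as well. This proves (i).

In (iii) we therefore have $\sigma<1/100$. Then (9) gives $\sigma=O(\beta+\sqrt\eta)$ and $\omega(M'N)\le\eta+7\beta^2$. All eigenvalues of $M'N$ are thus below $2$, and $x-1-\ln x\ge(x-1)^2/4$ on $(0,2]$. Hence

$$\|M'^{1/2}NM'^{1/2}-I\|_F=O(\beta+\sqrt\eta).$$

Together with $\|M'-I\|_F\le\beta+3\sigma$, this proves (iii).

For (ii), replace $u'$ by $\lambda u'$ in (i) and use (1). Boundedness from below over $\lambda>0$ forces $\ell(u')>0$. Minimizing over $\lambda$ gives

$$2d+2d\ln\frac{\ell(u')}{2d}+F(u')\ge\ell(u)+f(u,Q)-7\beta^2.$$

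Since $\ell(u)\ge2d+2d\ln(\ell(u)/2d)$, we obtain $\psi\le7\beta^2$. Finally, $\xi(u)=2\operatorname{tr}M$, so

$$|\ell(u)-2d|\le\beta\|u\|_X+2\gamma\sqrt d\le4\beta\sqrt d.\qquad□$$

The algorithm uses a primal solution only through its functional. The next lemma recovers the matrix, which has to be done only once.

**Lemma 6.** *Under the hypothesis of Lemma 5, $O(q)$ solves with $H$ produce a matrix $\tilde X\succeq(17de^q)^{-1}I$ such that $\ell(v)=\tilde X\bullet\hat v$ for all $v$.*

**Proof.** Taking $v=u$ in (3) and Lemma 3 gives $I\preceq8.08dR$. Hence $\hat X\succeq(17de^q)^{-1}I$.

Starting from $p_0=0$, write $P_j=\hat p_j$ and define $p_{j+1}$ by

$$4H(p_{j+1},v)=(\ell-\xi)(v)-2(P_j\hat XP_j)\bullet\hat v\quad\text{for all }v.$$

The trace norm of $\hat p\hat X\hat p'$ is at most $\|p\|_X\|p'\|_X$. Using $\|\hat v\|\le4\|v\|_X$, induction gives

$$\|p_{j+1}\|_X\le\tfrac14\beta+2\|p_j\|_X^2\le\beta,\qquad \|p_{j+1}-p_j\|_X\le4\beta\|p_j-p_{j-1}\|_X.$$

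By construction,

$$\tilde X=2\hat X+2(P_{j+1}\hat X+\hat XP_{j+1})+2P_j\hat XP_j$$

represents $\ell$ exactly. It differs in norm by at most $2^{-j}$ from $2(I+P_{j+1})\hat X(I+P_{j+1})$, whose least eigenvalue is at least $1.9\lambda_{\min}(\hat X)$. Some $j=O(q)$ therefore suffices. □

Let $t$ be a linear functional with $t(u)=1$; during optimization, $t(u)=\tau$. At a balanced pair, put $\ell_0=\rho g/g(u)$ and solve

$$\text{minimize }\ (\ell_0-\xi)(v)+\tfrac12\|v\|_X^2\quad\text{subject to }\ t(v)=0. \tag{10}$$

Let $p$ be the solution, $\pi=\|p\|_X$, and $\lambda$ the multiplier, so that

$$\ell:=\ell_0-\lambda t=\xi-H(p,\cdot).$$

Then $\|\ell-\xi\|_*=\pi$ and $(\ell_0-\xi)(p)=-\pi^2$.

**Basic Iteration.** Given $(u,Q,g)$:

1. Optionally replace $(u,Q)$ by any interior pair with $t(u)=1$ and a smaller value of $\rho\ln g(u)+f(u,Q)$.
2. If $\|R\|>2$, shrink $Q$ until $\|R\|=2$.
3. If $\gamma>\alpha$, replace $Q$ by $Q^+$ of (5) (*ellipsoid step*).
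4. Otherwise solve (10). If $\pi>\alpha$, replace $u$ by $u+\alpha p/(24q\pi)$ (*dual step*).
5. If neither step was taken, replace $g$ by $(g(u)/\rho)\,\ell$ (*primal step*).

A primal step adds a multiple of $t$ to $g$. When $t=\tau$, it changes only the primal objective value.

**Theorem 1.** *Let $u\in K$ with $t(u)=1$, let $Q\succ0$, and let $g$ be admissible. The Basic Iteration preserves these properties and reduces $\phi$ by at least $\alpha^2/(48q)$. A primal step reduces $\phi$ by at least $\kappa^2/8$.*

**Proof.** Steps 1 and 2 do not increase $\phi$, and Lemma 2 covers the ellipsoid step.

The dual step has length $\sigma=\alpha/(24q)$. By concavity of the logarithm and Lemma 4(i), it changes $\phi$ by at most $-\sigma\pi+12q\sigma^2\le-\alpha^2/(48q)$.

In a primal step, $\ell$ is $\alpha$-matched. By Lemma 5(ii), $\rho-\ell(u)$ has the sign of $\theta$ and magnitude at least $0.6\kappa\sqrt d$. Both $\rho$ and $\ell(u)$ are at most $3d$. Since the old value of $\psi$ is nonnegative, (2) bounds the change in $\phi$ by

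$$\theta\ln\frac{\ell(u)}\rho+7\alpha^2\le-0.2\kappa^2+0.07\kappa^2\le-\frac{\kappa^2}8.\qquad□ \tag{11}$$

Without the optional search, an iteration uses $O(mn^3+m^2n^2)$ operations. For a linear program it uses $O(m^2n)$.

## 5. Starting from an arbitrary interior pair

Theorem 1 applies everywhere, but a $\sqrt m$ bound also needs a small initial potential. The Basic Iteration supplies one when it is run with $\theta<0$.

Let $u^0=(1,y^0)$ and $g_1(u)=X^0\bullet S(u)$. Define $\Gamma\succ0$ by $v^{\mathrm T}\Gamma v=\operatorname{tr}\hat v^2$, where the scaling is taken at $u^0$.

**Algorithm.**

*Stage I.* Set $u=u^0$ and $Q=(d\Gamma)^{-1}$. Repeat (5) until $\gamma\le\alpha$. Let $g_0$ be the resulting functional $\xi$.

*Stage II.* Set $t=g_1/g_1(u^0)$, $\theta=-\kappa\sqrt d$ and $g=g_0$. Throughout this stage, $g=g_0+\zeta t$ for a scalar $\zeta$. Repeat the Basic Iteration until $\zeta\ge48d^2\chi/\alpha$.

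*Stage III.* Rescale $(u,Q)$ as in (1) so that $\tau=1$. Set $t=\tau$, $\theta=\kappa\sqrt d$ and $g=g_1$. Repeat the Basic Iteration until $g(u)\le\varepsilon$.

**Theorem 2.** *Under (A1) and (A2), the algorithm yields strictly feasible $X$ and $y$ with $C\bullet X-b^{\mathrm T}y\le\varepsilon$ in*

$$O(\sqrt m\,L\ln n+\ln^3n)$$

*iterations.*

**Proof.** *Stage I.* Initially $\operatorname{tr}R=1$. Consider any $Q$ at which $f$ does not exceed its initial value, and put $r=\|R\|$. The arithmetic–geometric mean inequality gives $\ln\det(d\Gamma Q)\le d\ln(nr)$, so

$$e^{q(r-1)}/q\le n+d\ln(nr).$$

For $r>2$ the left side is at least $16n^3(r-1)$, which exceeds the right side. Hence Lemma 2 applies at every step, and $e^{-q}I\preceq W\preceq e^qI$.

Since $(M-I)(M+I)^{-1}\preceq2M-I$ and $M\preceq e^qB^{\mathrm T}\Gamma B$, formula (5) gives

$$(Q^+)^{-1}\preceq\Big(1-\frac1{5q}\Big)Q^{-1}+\frac{2e^q}{5q}\Gamma.$$

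Thus $Q^{-1}\preceq2e^q\Gamma$ throughout the stage, and $M\succeq\frac12e^{-2q}I$. By the first part of Lemma 1,

$$f(u^0,Q)-F(u^0)\le\max_{N\succ0}\{\ln\det N-M\bullet(N-I)\}=\omega(M)\le13q\sum_i\frac{(\mu_i-1)^2}{\mu_i+1}.$$

For the last inequality, bound $\mu-1-\ln\mu$ by $(\mu-1)^2/\mu$ when $\mu\ge1/2$, and by $2q+1$ otherwise.

Lemma 2 now shows that each step multiplies $f-F$ by at most $1-1/(156q^2)$. Initially $f-F\le13qd$, while $f-F=\Omega(1/q)$ as long as $\gamma>\alpha$. The stage therefore takes $O(q^2\ln(dq))=O(\ln^3n)$ steps.

*Stage II.* The functional $g_0$ is $\alpha$-matched, so initially $\phi\le1$. For $v\in K$, with the scaling taken at $u^0$,

$$g_0(v)\le4d\operatorname{tr}\hat v,\qquad g_1(v)\ge\lambda_{\min}(X^0S^0)\operatorname{tr}\hat v.$$

Hence $0<g_0\le4d\chi t$ on $K$. Until the stage ends, $g(u)=O(d^2\chi)$, and (2) gives $\phi\ge-O(\sqrt mL)$. By Theorem 1 there are $O(q\sqrt mL)$ iterations.

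The stage ends with a primal step. Its functional $\ell$ is $\alpha$-matched and proportional to $g_0+\zeta t$. Write $\ell=\ell'+\ell''$, where $\ell'$ comes from $\zeta t$ and $\ell''$ from $g_0$. By Lemma 3, a functional that is nonnegative on $K$ has dual norm at most four times its value at $u$. Consequently

$$\|\ell''\|_*\le4\cdot3d\cdot4d\chi/\zeta\le\alpha.$$

So $\ell'$, a positive multiple of $g_1$, is $2\alpha$-matched, and $\psi(u,Q,g_1)\le1$.

Apply Lemma 6 to $\ell'$. The matrix $\hat u^0$, scaled at $u$, is positive definite and has last diagonal entry $1/\tau(u)$. Since $t(u^0)=t(u)=1$,

$$\frac1{17de^q\,\tau(u)}\le\ell'(u^0)=\ell'(u)\le3d.$$

*Stage III.* By the last inequality, the gap after rescaling is at most $51d^2e^qg_1(u^0)$. Also $\psi\le1$. While the stage continues, $\phi\ge\theta\ln\varepsilon$. The available decrease is again $O(\sqrt mL)$, so there are $O(q\sqrt mL)$ iterations.

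At termination, $g(v)=z\tau-b^{\mathrm T}y$ for all $v=(\tau,y)$ and some $z$. If this stage made no primal step, take $X=X^0$. Otherwise apply Lemma 6 at its last primal step and undo the scaling. This gives $X\succ0$ with $X\bullet S(v)=g(v)$ for all $v$. Comparing coefficients yields $A_i\bullet X=b_i$ and $C\bullet X=z$. □

## 6. Further complexity analysis

The bound above allows $O(q)$ ellipsoid and dual steps for each primal step. For linear programs, a line search reduces this to $O(q^{2/3})$.

The acceleration scheme is adapted from Nesterov et al. [12], with a bisection in the spirit of Hinder et al. [8]. The exponent $2/3$ is known for convex functions with similar growth of curvature; see Carmon et al. [5] and Vankov et al. [19]. Our function need not be convex, so we verify the required inequalities and give the full argument.

In this section all data matrices are diagonal. Write $s_j=a_j^{\mathrm T}u$ for the entries of $S(u)$, and let $\hat a_j=B^{\mathrm T}a_j/s_j$. Then

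$$r_j=\|\hat a_j\|^2,\qquad w_j=e^{q(r_j-1)},\qquad M=\sum_jw_j\hat a_j\hat a_j^{\mathrm T},\qquad \hat X=WR.$$

At a balanced pair, $\|Bh\|_X$ and $\|h\|$ therefore agree up to absolute factors.

Stages II and III are now divided into *rounds*. A round starts at a pair $(u_0,B_0B_0^{\mathrm T})$ at which some positive multiple $\ell$ of $g$ is $2\alpha$-matched. The proof of Theorem 2 shows that both stages start in this way.

Fix $\ell_0=\rho g/g(u_0)$ for the whole round. By Lemma 5(ii), $|\rho/\ell(u_0)-1|\le\kappa/\sqrt d$. Since $\xi=2H(u_0,\cdot)$, we have $\|\ell\|_*\le2.1\sqrt d$. Thus $\ell_0$ is $3\kappa$-matched.

Use coordinates $x=(h,Z)$, where $t(B_0h)=0$, $Z$ is symmetric, and $I+Z\succ0$. Set

$$u=u_0+B_0h,\qquad B=B_0(I+Z),\qquad \Phi(x)=\ell_0(u)+f(u,BB^{\mathrm T}).$$

Gradients refer to the norm $\|x\|^2=\|h\|^2+\|Z\|_F^2$.

**Lemma 7.** *There is an absolute constant $c$ for which the following holds when $\kappa$ and $1/q$ are sufficiently small. The function $\Phi$ has a minimizer $x^*$, and $\mathcal E=\Phi-\Phi(x^*)$ satisfies $\mathcal E(0)\le63\kappa^2$. At every $x$ with $\Phi(x)\le\Phi(0)$, writing $\Lambda(x)=cq(1+\|\nabla\Phi(x)\|)$, we have*

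$$\|x\|\le c\kappa,\qquad \|x-x^*\|^2\le c\,\mathcal E(x), \tag{12}$$

$$\Phi(x+x')\le\Phi(x)+\nabla\Phi(x)\cdot x'+\tfrac12\Lambda(x)\|x'\|^2\quad\text{if }\|x'\|\le\frac1{cq}, \tag{13}$$

$$\nabla\Phi(x)\cdot(x-x^*)\ge\tfrac34\mathcal E(x). \tag{14}$$

**Proof.** Apply Lemma 5 at $x=0$, with $\beta=3\kappa$ and $N=(I+Z)^2$. It confines the level set to a ball of radius $O(\kappa)$. Hence $x^*$ exists, and $\mathcal E(0)\le63\kappa^2$.

At $x^*$, some functional $\ell_0-\lambda t$ is $0$-matched. Apply Lemma 5(iii) there with $\eta=\mathcal E(x)$. The coordinate frames differ by matrices close to $I$, and the matrix square root is Lipschitz in the Frobenius norm near $I$. This proves (12).

On the level set, $\|R\|\le2$, because $\|R\|\le3/2$ at $x=0$. The $Z$-part of $\nabla\Phi$ is the symmetric part of $2(I+Z)^{-1}(M-I)$. Thus

$$\gamma\le\|\nabla\Phi\|,\qquad \|M\|\le1+\|\nabla\Phi\|. \tag{15}$$

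A displacement $x'$ multiplies $s_j$ by $1+\delta_j$ and changes $r_j$ to

$$r_j'=\frac{\|\hat a_j+Z'\hat a_j\|^2}{(1+\delta_j)^2},\qquad \delta_j=\hat a_j^{\mathrm T}h'.$$

Here $h'$ and $Z'$ are linear in $x'$, with $\|h'\|,\|Z'\|_F\le2\|x'\|$. Put $\sigma_j=|\delta_j|+\|Z'\hat a_j\|$. Then

$$\sigma_j=O(\|x'\|),\qquad \sum_jw_j\sigma_j^2=O(\|M\|\,\|x'\|^2). \tag{16}$$

For small $x'$, the difference $r_j'-r_j$ is $O(\sigma_j)$ and differs from its linear part by $O(\sigma_j^2)$. The determinant term has remainder $O(\|x'\|^2)$. Lemma 1, (15) and (16) give (13).

By (13), the step $-\nabla\Phi/\Lambda$ reduces $\Phi$ by at least $\Delta=\|\nabla\Phi\|^2/(2\Lambda)$. In particular, $\Delta\le\mathcal E(x)$. Considering the cases $\|\nabla\Phi\|\le1$ and $\|\nabla\Phi\|>1$ separately gives

$$\Lambda\le2cq+4c^2q^2\Delta. \tag{17}$$

To prove (14), take $x'=x^*-x$ and suppress the index $j$. The tangent to $e^{q(\,\cdot\,-1)}/q$ at $r+\ln(1+\delta)/q$ gives

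$$\frac{e^{q(r'-1)}}q\ge w(1+\delta)\Big[\frac1q+r'-r-\frac{\ln(1+\delta)}q\Big].$$

We also have

$$(1+\delta)r'\ge2\hat a^{\mathrm T}(\hat a+Z'\hat a)-(1+\delta)r,\qquad (1+\delta)\ln(1+\delta)\le\delta+\delta^2.$$

Combining these inequalities yields

$$\frac{e^{q(r'-1)}}q\ge\frac wq+2w(\hat a^{\mathrm T}Z'\hat a-r\delta)-\frac{w\delta^2}q.$$

The middle term is the directional derivative. The other terms of $\Phi$ are convex in $x$. Summing over $j$, and using (12) and (15)–(17), we obtain

$$\nabla\Phi(x)\cdot(x-x^*)\ge\mathcal E(x)-O\Big(\frac{\|M\|}q\|x-x^*\|^2\Big)\ge\big(1-O(q^{-1}+\kappa^2)\big)\mathcal E(x).\qquad□$$

Fix $\kappa$ as Lemma 7 requires, and then take $q$ above a sufficiently large absolute constant. We still have $q=O(\ln n)$.

**Accelerated Round.** Start with $x=\bar x=0$ and $T=0$, and repeat:

1. If $\Phi(\bar x)\le\Phi(x)$, set $\tilde x=\bar x$. Otherwise bisect the segment from $x$ to $\bar x$ a total of $\lceil4\log_2q\rceil$ times. Always keep a near endpoint with value at most $\Phi(x)$ and a far endpoint with value above $\Phi(x)$. Let $\tilde x$ be the final near endpoint.
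2. If $\|\nabla\Phi(\tilde x)\|\le\alpha/3$, stop at $\tilde x$.
3. With $\Lambda=\Lambda(\tilde x)$, let $\nu>0$ solve $4\Lambda\nu^2=T+\nu$. Set
$$x\leftarrow\tilde x-\nabla\Phi(\tilde x)/\Lambda,\qquad \bar x\leftarrow\bar x-2\nu\nabla\Phi(\tilde x),\qquad T\leftarrow T+\nu.$$
4. If $T\ge c$, restart by setting $\bar x=x$ and $T=0$.

**Lemma 8.** *The Accelerated Round stops within $O(q^{2/3})$ iterations.*

**Proof.** Consider a run between restarts, beginning at $x^0$ with $\mathcal E_0=\mathcal E(x^0)$. We show by induction that

$$T\,\mathcal E(x)+\tfrac12\|\bar x-x^*\|^2 \tag{18}$$

does not increase. This also keeps all the search segments within $O(\kappa)$ of the origin, where $\Phi$ is defined.

Write $\nabla=\nabla\Phi(\tilde x)$, and suppose the iteration does not stop. Then $\mathcal E(\tilde x)\ge\|\nabla\|^2/(2\Lambda)=\Omega(1/q)$. By (17), $\Lambda=O(q^2)$. Applying (13) to the two final bisection points gives

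$$\nabla\cdot(\bar x-\tilde x)\ge-\Lambda q^{-4}\ge-\tfrac14\mathcal E(\tilde x).$$

This is also true when $\tilde x=\bar x$. With (14), we get $\nabla\cdot(\bar x-x^*)\ge\mathcal E(\tilde x)/2$. Denoting updated values by a plus sign,

$$\tfrac12\|\bar x^+-x^*\|^2\le\tfrac12\|\bar x-x^*\|^2-\nu\,\mathcal E(\tilde x)+2\nu^2\|\nabla\|^2,$$

$$2\nu^2\|\nabla\|^2=T^+\frac{\|\nabla\|^2}{2\Lambda}\le T^+\big(\mathcal E(\tilde x)-\mathcal E(x^+)\big).$$

Since $\mathcal E(\tilde x)\le\mathcal E(x)$, the claim about (18) follows. By (12), its initial value is at most $c\mathcal E_0/2$. So $\mathcal E$ has been halved when $T$ reaches $c$.

Each iteration increases $\sqrt T$ by at least $\nu/(2\sqrt{T^+})=1/(4\sqrt\Lambda)$. The decreases $\Delta$ in a run sum to at most $\mathcal E_0$. After $k$ iterations, Hölder's inequality and (17) therefore give

$$T\ge\frac1{16}\Big(\sum_{i=1}^k\Lambda_i^{-1/2}\Big)^2\ge\frac{k^3}{16\sum_i\Lambda_i}\ge\frac{k^3}{16(2cqk+4c^2q^2\mathcal E_0)}.$$

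Hence a run has $O(\sqrt q+(q^2\mathcal E_0)^{1/3})$ iterations. The values $\mathcal E_0$ decrease geometrically and remain $\Omega(1/q)$ until the round stops. There are thus $O(\ln q)$ runs, with $O(\sqrt q\ln q+q^{2/3})=O(q^{2/3})$ iterations in all. □

When a round stops, (15) and Lemma 3 give $\gamma\le\alpha$ and $\pi\le\alpha$, where (10) is solved with the fixed $\ell_0$. We finish the round by replacing $g$ with $(g(u_0)/\rho)(\ell_0-\lambda t)$.

**Theorem 3.** *For a linear program satisfying (A1) and (A2), the algorithm with Accelerated Rounds in Stages II and III yields a strictly feasible pair with gap at most $\varepsilon$ in*

$$O(\sqrt m\,(\ln n)^{2/3}L+\ln^3n)$$

*iterations. Each uses $O(m^2n+n\ln q)$ operations.*

**Proof.** At the end of a round, $\ell=\ell_0-\lambda t$ is $\alpha$-matched, so the next round can start. The new value of $g(u)$ is $g(u_0)\ell(u)/\rho$. Estimate (11) therefore applies to the whole round and shows that $\phi$ falls by at least $\kappa^2/8$.

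The potential bounds in the proof of Theorem 2 give $O(\sqrt mL)$ rounds, and Lemma 8 gives the iteration count. Along a search segment, each $r_j$ is a ratio of quadratics. Their coefficients cost $O(m^2n)$ operations, and each bisection step then costs $O(n)$ for the penalty. Reducing the determinant pencil to tridiagonal form costs $O(m^3)$, after which each determinant costs $O(m)$. □

For integer data, (A1) can be met by the standard construction of Monteiro and Adler [11], which adds one equation and two variables. The quantity $L$ needed for an exact solution is then of the order of the input length. Since the input length is at least $n$, the term $\ln^3n$ is absorbed.

## 7. Concluding remarks

Ye described his algorithm as a game between a leader and a follower. Adding a third player, who controls an inscribed ellipsoid, replaces $\sqrt n$ by $\sqrt m\ln n$ and preserves the freedom of that game. Some player can always make progress, and any further reduction of the potential is allowed. The state consists of $O(m^2)$ numbers, however many dual constraints there are.

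Two questions remain. The first is whether the factor $(\ln n)^{2/3}$ can be removed with iterations of the same kind. The second is whether Theorem 3 extends to semidefinite programs. Our proof uses the equivalence of $\|Bh\|_X$ and $\|h\|$, which can fail when the matrices do not commute. The constants here were chosen to keep the proofs short, and we have made no computational tests.
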